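# A Language of Preimages: An Elementary Proof of the Cryptographic Barrier to Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much cryptography is needed to stop a generator from extending a language that its examples determine? Anonymous (2026) proved that such languages exist if and only if one-way functions do, using pseudorandom generators, pseudorandom functions, commitments and distributional inversion. We prove the equivalence from the definition of a one-way function, importing no cryptographic theorem. The hard language consists of one value of the function together with all its preimages, padded. Any example determines this language with certainty, and any two distinct words of it contain a preimage. For the converse, a single statement removes posterior draws from any generator at an arbitrarily small inverse-polynomial additive cost, at infinitely many lengths. It covers strong gaps, weak gaps and identification together.

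## 1 Introduction

In the model of Kleinberg & Mullainathan (2024), a generator reads words of an unknown language and has to name a word of that language that it has not read. Anonymous (2026) determined when running time alone can prevent this, for a random target and independent examples. We give a short proof of their theorem, stated formally as Theorem 6.1.

**Theorem 1.1** (Anonymous, 2026; informal). *The existence of one-way functions is equivalent to that of an efficiently presented family of languages such that*

*(i) the target can be identified, without a time limit, from polynomially many examples, and*

*(ii) efficient generators find an unseen valid word in polynomially many rounds only with negligible probability.*

*In (ii) one may ask only for a constant probability of failure, or for hardness of identification. Alternatively, one may weaken (i) to noticeable success of a generator supplied with posterior samples.*

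**Determining the language without the key.** The original construction makes one example fix a secret key while hiding it, which calls for a commitment scheme. The theorem, however, only asks that the example fix the *language*. The value $f(s)$ of a one-way function need not determine $s$, but it always determines the set of all preimages. We build the language from that set. It may seem that the holder of $s$ cannot sample or enumerate this language, since the other preimages are hard to find. But a sampler only has to give each word positive probability, which guessing achieves. An enumerator can list padded copies of $s$ while it searches for the rest.

**Outline of the proof.** Without one-way functions, repetition finds preimages almost always (Lemma 3.1), and hashing makes them almost uniform (Lemma 3.2). A uniform preimage of the examples under the sampler supplies a posterior draw (Theorem 4.1). With a one-way function, the language of preimages is presented and identifiable (Lemma 5.1), and a generator for it is an inverter (Theorem 5.2).

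**What is simpler.**

- The hard direction is one reduction that loses nothing in success probability. It dispenses with the theorems of Håstad et al. (1999) and Goldreich et al. (1986), the commitment of Naor (1991), and all computational hybrid arguments. The identification error after one example falls from $2^{-\Omega(n)}$ to zero.
- In the original converse, the generator must guess, or cycle through, the input lengths at which a distributional inverter might work. This takes separate arguments for strong and weak gaps. We settle the lengths at the stage of ordinary inversion, where answers can be checked, so one argument suffices.
- The original converse imports the theorem of Impagliazzo & Luby (1989). Section 3 proves the form we need, including the amplification on which it rests.

**Related work.** The definitions and the theorem are due to Anonymous (2026). Our witness borrows the shape of their Example 2.8, where one word is common and rare words name the target. That example is hard for lack of information, whereas our common word determines the language. Our Theorem 4.1 follows the substitution argument of their Lemma 2.2 and Theorem 3.1. Conditional sampling by inversion goes back to Impagliazzo & Levin (1990) and Ostrovsky & Wigderson (1993); see also Naor & Rothblum (2006).

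Both lemmas of Section 3 are classical. The first is the amplification of Yao (1982) with standard padding (Goldreich, 2001, Chapter 2). The second uses the sampler of Impagliazzo & Luby (1989), as described by Kashefi & Kerenidis (2007, Section 4.3.1), which we analyse by one telescoping sum.

That a fully known language can be hard to extend is also an existing idea. Jimenez et al. (2026) use the valid message–signature pairs of a signature scheme to derive hardness of mistake-bounded generation from one-way functions, through the theorem of Rompel (1990). Signatures also give hardness of learning to sample (De et al., 2015; Kalavasis et al., 2026). In the present model the one-way function can be used directly.

## 2 Families, generators and gaps

We use the model of Anonymous (2026) unchanged. Algorithms are uniform, and polynomials take positive integer values. PPT means probabilistic polynomial time, TV is total variation distance, and $\langle\cdot\rangle$ is an efficiently decodable tuple encoding of linear length. A polynomial-time function $f$ is *one-way* if every PPT algorithm, given $1^n$ and $f(s)$ for uniform $s\in\{0,1\}^n$, finds an $n$-bit preimage with negligible probability.

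A *family* assigns to each description $s\in\{0,1\}^n$, $n\ge1$, an infinite language $L_s$ and a distribution $D_s$ with support $L_s$.

**Definition 2.1** (Presentation). A family is *presented* if it has:

1. a test for $w\in L_s$ running in time $\mathrm{poly}(n+|w|)$;
2. an algorithm $\mathsf{Enum}(s,j)$, running in time $\mathrm{poly}(n+j)$, that lists each word of $L_s$ exactly once as $j=1,2,\dots$;
3. an almost surely halting sampler for $D_s$ whose runs with output $w$ use at most $b(n+|w|)$ steps and coins, for a nondecreasing polynomial $b$;
4. an efficiently computable cutoff $\kappa(n,k)=\mathrm{poly}(n+k)$ such that, for all $s$ and $k\ge2$, words longer than $\kappa(n,k)$ have total mass at most $1/k$ under $D_s$.

**Success and gaps.** The target $S$ is uniform in $\{0,1\}^n$. The examples $X_1,X_2,\dots$ are independent draws from $D_S$, and $V_t=\{X_1,\dots,X_t\}$. In round $t\ge1$ a generator $A$ computes $A_t$ from $1^n$, $X_{1:t}$ and a random tape shared by all rounds. It is *efficient* if this takes time polynomial in $n+t+\sum_{j\le t}|X_j|$. Put

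$$\mathrm{Succ}_{A,H}(n)=\mathbb P[\exists t\le H(n): A_t\in L_S\setminus V_t].$$

A family has a *strong gap* if this is negligible for all efficient $A$ and polynomials $H$. It has a *weak gap* if there is $\epsilon>0$ such that, for all such $A$ and $H$, it is at most $1-\epsilon$ for all large $n$. *Identification gaps* are defined in the same way, with success in round $t$ meaning $A_t\in\{0,1\}^n$ and $L_{A_t}=L_S$.

**Posterior draws.** A *posterior draw* $S^*$ after $N$ examples is a fresh sample from the conditional law of $S$ given $X_{1:N}$. All counts below are polynomially bounded and polynomial-time computable.

**Definition 2.2** (The two classes). A *posterior-sampling generator* is an efficient generator that, in round $N(n)\ge1$, also receives $q(n)$ independent posterior draws, which it keeps from then on. A presented family lies in

- $\mathcal K_{\rm post}$ if some posterior-sampling generator $A$, polynomial $H$ and constant $\gamma$ satisfy $\mathrm{Succ}_{A,H}(n)\ge n^{-\gamma}$ for all large $n$;
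- $\mathcal K_{\rm pid}$ if, for some count $N(n,p)\ge1$, a draw after $N(n,p)$ examples satisfies $\mathbb P[L_{S^*}\ne L_S]\le1/p$ for all $n\ge1$ and integers $p\ge2$.

The second class expresses condition (i) of Theorem 1.1. Indeed, $(X_{1:N},S^*)$ and $(X_{1:N},S)$ have the same law, so by a union bound a posterior draw errs at most twice as often as any identification rule.

The *Bayesian generator* takes one draw $S^*$ and then always outputs the first word of $\mathsf{Enum}(S^*,\cdot)$ outside $V_t$. It finds one among the first $t+1$ words. If $L_{S^*}=L_S$, it succeeds in every round from $N$ on. Taking $p=2$ shows that $\mathcal K_{\rm pid}\subseteq\mathcal K_{\rm post}$.

## 3 From inversion to uniform preimages

Call maps $g_n:\{0,1\}^{d(n)}\to\{0,1\}^*$ *efficient* if $d(n)$ and $g_n$ are computable in time $\mathrm{poly}(n)$. We write $U$ for a uniform input. Algorithms for these maps also receive $1^n$.

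**Lemma 3.1** (Amplification; Yao). *Suppose one-way functions do not exist. For all efficient maps $g_n$ and every polynomial $p$, some PPT algorithm $I$ finds a preimage of $g_n(U)$ with probability at least $1-1/p(n)$ for infinitely many $n$.*

*Proof.* Let $k=np(n)$, and fix an integer $a\ge1$ with $kd(n)\le n^a$ for $n\ge2$. For $n\ge2$ and $n^a\le|x|<(n+1)^a$, define

$$G(x)=\langle g_n(x_1),\dots,g_n(x_k)\rangle,$$

where $x_1,\dots,x_k$ are the first $k$ blocks of $d(n)$ bits of $x$. Let $G$ be constant on shorter inputs. Since $G$ is not one-way, some PPT algorithm inverts it with probability at least $m^{-c}$ at infinitely many lengths $m$, for an integer $c\ge1$. Let $B$ run this algorithm for every $m\in[n^a,(n+1)^a)$ and keep a correct answer if there is one. For infinitely many $n$, $B$ inverts $k$ independent random images of $g_n$ simultaneously with probability at least $\epsilon=(n+1)^{-ac}$.

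On input $y$, the algorithm $I$ runs $B$ with $y$ in position $i$ and fresh random images elsewhere. It does so $2kn/\epsilon$ times for each $i\le k$, and returns any preimage of $y$ that it finds.

Fix an $n$ as above. Call $y$ *$i$-bad* if one run with $y$ in position $i$ succeeds with probability below $\epsilon/(2k)$, and let $\beta_i=\mathbb P[g_n(U)\text{ is $i$-bad}]$. Splitting the success of $B$ according to whether some position $i$ holds an $i$-bad image gives

$$\epsilon\le k\cdot\frac{\epsilon}{2k}+\prod_{i\le k}(1-\beta_i).$$

Hence some $\beta_i$ is at most $\ln(2/\epsilon)/k$. If $y$ is not $i$-bad, $I$ fails with probability at most $e^{-n}$. Its total failure probability is therefore at most $O(\log n)/(np(n))+e^{-n}$, which is below $1/p(n)$ for large $n$. □

**Lemma 3.2** (Uniform preimages; Impagliazzo–Luby). *Suppose one-way functions do not exist. For all efficient maps $\Phi_n$ and every polynomial $p$, some PPT algorithm $\mathsf{Inv}$ satisfies, for infinitely many $n$,*

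$$\mathbb E_{z\sim\Phi_n(U)}\,\mathrm{TV}\big(\mathsf{Inv}(z),\ \mathrm{Unif}(\Phi_n^{-1}(z))\big)\le 3/p(n).$$

*Proof.* Write $d=d(n)$, $p=p(n)$ and $\delta=1/p$, and let $\Lambda$ be the least power of two with $\Lambda\ge d+p$. For a matrix $M\in\mathbb F_2^{\Lambda\times d}$ and a *level* $\ell\in\{1,\dots,\Lambda\}$, let $M_\ell$ consist of the first $\ell$ rows of $M$. Apply Lemma 3.1 to

$$g_n(u,M,\ell)=\langle\Phi_n(u),M,M_\ell u\rangle$$

to get an inverter $I$ that fails with probability at most $\delta/\Lambda$ for infinitely many $n$. Fix such an $n$ and put

$$\varphi(u)=\sum_{\ell}\mathbb P_{M,I}[I\text{ fails on }g_n(u,M,\ell)],\qquad\text{so that }\mathbb E\,\varphi(U)\le\delta.$$

A *trial* at level $\ell$ picks $M$ and $v\in\mathbb F_2^\ell$ uniformly and runs $I$ on $\langle z,M,v\rangle$. It *yields* $u$ if $I$ returns a correct preimage $(u,M,\ell)$. The algorithm $\mathsf{Inv}(z)$ makes $2p^2$ independent trials at each of the levels $\Lambda,\Lambda-1,\dots,1$, in that order. It returns the first point yielded, or $0^d$ if there is none.

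Fix a nonempty fibre $F=\Phi_n^{-1}(z)$ and a point $u\in F$. If trial $t$ has level $\ell$, put $\mu_t=|F|2^{-\ell}$. The trial can yield $u$ only if $v=M_\ell u$, an event of probability $2^{-\ell}$ that is independent of $M$. Given this event, it does yield $u$ unless $I$ fails or another $u'\in F$ has $M_\ell u'=M_\ell u$. These exceptions have probabilities at most $\varphi(u)$ and $\mu_t$. Thus

$$\frac{\mu_t}{|F|}\big(1-\mu_t-\varphi(u)\big)\le\mathbb P[\text{trial $t$ yields }u]\le\frac{\mu_t}{|F|}.\tag{1}$$

In particular, trial $t$ yields nothing with probability at least $1-\mu_t$.

The value $\mu_t$ is at most $2^{-p}\le\delta$ at the first level, doubles from one level to the next, and is at least $1/2$ at the last. So at some level it lies in $[\delta/2,\delta]$. Let $T$ be the last trial of that level. By telescoping,

$$\sum_{t\le T}\mu_t\prod_{i<t}(1-\mu_i)=1-\prod_{t\le T}(1-\mu_t)\ge1-(1-\delta/2)^{2p^2}\ge1-\delta.\tag{2}$$

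Sum over $t\le T$ the probability that trial $t$ yields $u$ and all earlier trials yield nothing. Since $\mu_t\le\delta$ for these $t$, (1) and (2) give

$$\mathbb P[\mathsf{Inv}(z)=u]\ge\frac{(1-\delta)\max\{0,\,1-\delta-\varphi(u)\}}{|F|}\ge\frac{1-2\delta-\varphi(u)}{|F|}.$$

The distance from $\mathrm{Unif}(F)$ is the sum over $u\in F$ of the shortfalls below $1/|F|$. It is therefore at most $2\delta+|F|^{-1}\sum_{u\in F}\varphi(u)$. Averaging over $z$ gives at most $2\delta+\mathbb E\,\varphi(U)\le3\delta$. □

## 4 Without one-way functions: removing the draws

**Theorem 4.1** (Removal). *Suppose one-way functions do not exist. Let $A$ be a posterior-sampling generator for a presented family, and let $p$ be a polynomial. There is an efficient generator $A'$ such that, for infinitely many $n$, the joint law of target, examples and outputs under $A'$ is within total variation $1/p(n)$ of that under $A$.*

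*Proof.* Let $A$ take $q$ draws after the examples $X=X_{1:N}$, and put $\kappa=\kappa(n,2Np)$. Call a list of $N$ words *short* if each has length at most $\kappa$. Then $X$ is short except with probability $1/(2p)$.

Let $\Phi_n(s,r_1,\dots,r_N)$ list the outputs of the sampler for $D_s$ on tapes $r_i$ of $b(n+\kappa)$ bits. A run is recorded as $\perp$ if it needs more than $b(n+\kappa)$ steps or coins, or if it outputs a word longer than $\kappa$. These maps are efficient.

Take each $r_i$ to be the beginning of the tape that produces $X_i$. By Definition 2.1(3), for short $z$ the events $X=z$ and $\Phi_n(S,r_1,\dots,r_N)=z$ coincide. They therefore have the same probability, and the posterior given $X=z$ is the law of the first $n$ bits of a uniform point of $\Phi_n^{-1}(z)$.

By Lemma 3.2, choose $\mathsf{Inv}$ with average error $\eta\le1/(2p(q+1))$ for infinitely many $n$. Let $A'$ run $A$, replacing each draw by the first $n$ bits of an independent run of $\mathsf{Inv}(X)$. These runs use fixed parts of the random tape, so all rounds see the same draws.

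Given $X=z$, the draws in either experiment are independent of the target, the later examples and the tape of $A$. The two conditional joint laws therefore differ by at most the distance between the two $q$-tuples of draws. For short $z$ this is at most $q\cdot\mathrm{TV}(\mathsf{Inv}(z),\mathrm{Unif}(\Phi_n^{-1}(z)))$. Averaging over all $z$ bounds the distance by $q\eta+1/(2p)\le1/p$. □

## 5 With one-way functions: the language of preimages

Let $f$ be any polynomial-time function. For $s\in\{0,1\}^n$, put $w_s=\langle0,1^n,f(s)\rangle$ and

$$L_s=\{w_s\}\ \cup\ \{\langle1,x,1^j\rangle : x\in\{0,1\}^n,\ f(x)=f(s),\ j\ge1\}.$$

The sampler for $D_s$ *guesses* a uniform $x\in\{0,1\}^n$. If $f(x)\ne f(s)$, it outputs $w_s$. Otherwise it tosses fair coins and counts the number $j$ of ones before the first zero. It then outputs $w_s$ if $j=0$, and $\langle1,x,1^j\rangle$ if $j\ge1$. Call this family $\mathcal C_f$.

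**Lemma 5.1** (One example suffices). *The family $\mathcal C_f$ is presented, and $L_{S^*}=L_S$ with probability one after any $N\ge1$ examples. In particular, $\mathcal C_f\in\mathcal K_{\rm pid}$.*

*Proof.* The language contains every $\langle1,s,1^j\rangle$ with $j\ge1$, so it is infinite. Membership takes two evaluations of $f$.

To enumerate, first list $w_s$. In stage $k=1,2,\dots$, list $\langle1,s,1^k\rangle$. Then examine the $k$th binary string in length-lexicographic order, and list it if it is a word $\langle1,x,1^j\rangle$ of $L_s$ with $x\ne s$. Each word of $L_s$ is listed exactly once. The $k$th word appears by stage $k$, hence in time $\mathrm{poly}(n+k)$.

The sampler has support exactly $L_s$. It spends $\mathrm{poly}(n)$ steps on a run that outputs $w_s$, and $\mathrm{poly}(n+j)$ steps on one that outputs $\langle1,x,1^j\rangle$. Since $j>k$ has probability at most $2^{-k}\le1/k$, a cutoff $\mathrm{poly}(n)+O(k)$ works.

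Finally, every word of $L_s$ determines $n$ and $f(s)$, and these determine $L_s$. Since $X_1$ belongs to both $L_S$ and $L_{S^*}$, the two languages are equal. □

**Theorem 5.2** (Generators are inverters). *For every efficient generator $A$ for $\mathcal C_f$ and every polynomial $H$, some PPT algorithm inverts $f$ at each length $n$ with probability at least $\mathrm{Succ}_{A,H}(n)$. The same holds for success in identification.*

*Proof.* Given $1^n$ and $y=f(S)$, the inverter forms $w_S=\langle0,1^n,y\rangle$ and fixes a random tape for $A$. For each $t\le H(n)$, it draws a uniform $x_t\in\{0,1\}^n$ and runs $A$ on $t$ copies of $w_S$. It tests $x_t$, the output of $A$, and the middle field of that output if the output is a triple. It returns any $n$-bit preimage of $y$ among them.

Couple this with the real experiment by using the same tape for $A$ and letting $x_t$ be the sampler's guess in round $t$. If some $x_t$ is a preimage, the inverter succeeds. Otherwise all $H(n)$ examples equal $w_S$, and the inverter computes the real outputs $A_t$. A fresh valid output lies in $L_S\setminus\{w_S\}$, so its middle field is a preimage. An output $A_t\in\{0,1\}^n$ with $L_{A_t}=L_S$ is itself a preimage. Thus the inverter succeeds whenever $A$ does. □

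## 6 The equivalence

**Theorem 6.1** (Cryptographic barrier). *The following statements are equivalent:*

- *(a) one-way functions exist;*
- *(b) $\mathcal K_{\rm post}$ contains a family with a strong gap;*
- *(c) $\mathcal K_{\rm pid}$ contains a family with a strong gap;*
- *(d) $\mathcal K_{\rm pid}$ contains a family with a weak gap;*
- *(e) $\mathcal K_{\rm pid}$ contains a family with a strong identification gap;*
- *(f) $\mathcal K_{\rm pid}$ contains a family with a weak identification gap.*

*For every one-way function $f$, the family $\mathcal C_f$ witnesses (b)–(f) and has three further properties.*

1. *After one example, its Bayesian generator succeeds in all rounds with probability one.*
2. *Its posterior identification error is zero after any $N\ge1$ examples.*
3. *One efficient generator is correct from some round on, for every target and every complete enumeration of it.*

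*Proof.* If $f$ is one-way, Lemma 5.1 and Theorem 5.2 show that $\mathcal C_f$ witnesses (c) and (e). Strong gaps are weak gaps, and $\mathcal K_{\rm pid}\subseteq\mathcal K_{\rm post}$, so it also witnesses (b), (d) and (f). Properties 1 and 2 follow from Lemma 5.1. For property 3, wait for a word $\langle1,x,1^j\rangle$, which every complete enumeration contains. Then $L_x$ is the target, so from that round on output the first word of $\mathsf{Enum}(x,\cdot)$ outside $V_t$.

Now suppose that (a) fails. A family in $\mathcal K_{\rm post}$ has a posterior-sampling generator with success at least $n^{-\gamma}$ for large $n$, and we may take $\gamma$ to be a positive integer. Theorem 4.1 with $p(n)=2n^\gamma$ gives an efficient generator with success at least $n^{-\gamma}/2$ for infinitely many $n$. So (b) fails, and with it (c).

Given a family in $\mathcal K_{\rm pid}$ and $\epsilon>0$, fix an integer $p>\max\{2,2/\epsilon\}$. In round $N(n,p)$, the Bayesian generator succeeds with probability at least $1-1/p$. So does the identifier that outputs its posterior draw. Theorem 4.1 turns each into an efficient algorithm with success at least $1-2/p>1-\epsilon$ for infinitely many $n$. So (d) and (f) fail, and with them (e). □

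This recovers Theorem 6.1 and Corollary 6.3 of Anonymous (2026), with $\mathcal C_f$ in place of their witness. Their bounds in properties 1 and 2 are $1-2^{-\lfloor n/5\rfloor}$ and $1/(eN)$.

*Remark 6.2* (Exponential hardness). Suppose every algorithm running in time $2^{cn}$ inverts $f$ with probability at most $2^{-cn}$ for large $n$, where $c>0$. Suppose also that computing a horizon $H(n)$ and running $A$ for that many rounds takes total time at most $2^{cn/3}$. The inverter of Theorem 5.2 then runs in time $2^{2cn/3}\mathrm{poly}(n)$, so $\mathrm{Succ}_{A,H}(n)\le2^{-cn}$ for large $n$. Exhaustive search succeeds in time $2^n\mathrm{poly}(n)$, so only the constant in the exponent can be improved. The exponentially secure length-tripling generator assumed in the original paper is such an $f$ for some $c$, because an inverter distinguishes its outputs from uniform strings.

## 7 Scope and further directions

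The proof also gives the dual equivalence that Anonymous (2026) left open. Call $f$ *almost one-way* if no PPT algorithm inverts it with inverse-polynomial probability at all large lengths. Correspondingly, let a strong gap require success below $n^{-c}$ infinitely often, for each $c$, and a weak gap require success at most $1-\epsilon$ infinitely often. Theorem 5.2 holds at each length separately, so it applies unchanged. If almost one-way functions do not exist, the inverter for $G$ in Lemma 3.1 works at all large lengths. Then "infinitely many $n$" becomes "all large $n$" in Sections 3, 4 and 6, and (a)–(f) are again equivalent.

When $f$ is one-way, the source of $\mathcal C_f$ almost always repeats a single word. The model permits this, and the theorem asks for nothing more. The original witness stays hard after showing many distinct words, and its tagging construction applies to other keyed families. Those features lie outside the theorem, and we do not reprove them. It would be interesting to obtain a hard family whose examples almost never repeat by an equally direct argument, without pseudorandom functions or signatures.
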